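\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ss}{\mathbb{S}}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\sh}{sh}
\DeclareMathOperator{\cub}{cub}
\newcommand{\cl}[1]{\langle #1\rangle}

\title{Short Proofs of Unlabelled Sample Compression for\\ Intersection-Closed Classes and Extremal Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

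\maketitle

\begin{abstract}
Unlabelled compression schemes of size linear in the VC dimension $d$ are known only for special families of concept classes. \citet{RR22} gave schemes of size $d$ for extremal classes that contain a maximum class of VC dimension $d-1$, and stated a bound of $11d$ for intersection-closed classes. In this paper we give short, self-contained proofs of both results. For extremal classes, and so for maximum classes, the central step becomes a one-paragraph parity count. For intersection-closed classes, an argument of \citet{HSW90} already gives size $d$. The bound $11d$ had been deduced from an embedding into extremal intersection-closed classes, and we show that this embedding theorem is false: there are intersection-closed classes of VC dimension $2$ whose extremal intersection-closed superclasses must have arbitrarily large VC dimension.
\end{abstract}

\section{Introduction}

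\citet{LW86} showed that a concept class is learnable if the labels of every sample can be recovered from a bounded number of its examples. Whether $O(d)$ examples suffice for every class of VC dimension $d$ is the sample compression conjecture. \citet{MY16} obtained a bound exponential in $d$, and polynomial bounds appeared only recently \citep{Cai26}.

More is known for structured families, even for \emph{unlabelled} schemes, which discard the labels of the retained examples. \citet{HSW90} compressed intersection-closed classes to size $d$. \citet{KW07} introduced representation mappings as a way to build unlabelled schemes, and \citet{CCMW22} constructed such mappings for all maximum classes. The larger family of extremal classes has labelled schemes of size $d$ \citep{MW16}, and unlabelled ones when $d\le 3$ \citep{Guan27}. Since schemes pass to subclasses, it is natural to try embedding other classes into extremal ones, although the dimension may have to grow exponentially \citep{CCHMY24}.

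\citet{RR22} state three principal results about a class $\C$ of VC dimension $d$.
\begin{itemize}
\item[(A)] If $\C$ is extremal and contains a maximum class of VC dimension $d-1$, then it has an unlabelled scheme of size $d$ (their Theorem~6.1). This comes from a general criterion, the cubical colour condition.
\item[(B)] If $\C$ is intersection closed, then it has an unlabelled scheme of size at most $11d$ (their abstract and Corollary~4.7).
\item[(C)] If $\C$ is intersection closed, then it lies in an intersection-closed and shortest-path closed, hence extremal, class of VC dimension at most $11d$ (their Theorem~4.4). This is their route to~(B).
\end{itemize}

In this paper we give a simpler proof of (A) and of the criterion. The scheme itself is that of \citet{CCMW22}, as extended by \citet{RR22}. Given extremal classes $\D\subseteq\C$, it attaches a vertex of $\C\setminus\D$ to each set shattered by $\C$ but not by $\D$, and the difficulty is to show that this is a bijection. \citet[Proposition~5.2]{CCMW22} do so for maximum classes, by following cubes through projections and reductions. \citet{RR22} work with the maximal cubes of $\C$ and of the complement of $\D$. \citet[Theorem~4.1 and Corollary~4.2]{Guan27} proves an extension theorem that needs no subclass, by an induction over projections and reductions together with an analysis of multiplicities. We observe that the bijection can be read off the diagonal of a matrix product, using the fact that a one-sided inverse of a square matrix is two-sided. This step needs no induction, no complements and no theory of maximal cubes.

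We also prove (B), with $d$ in place of $11d$. That proof takes a few lines and is essentially the one of \citet{HSW90}; we claim neither novelty for it nor a simplification of it. Statement (C) cannot be proved, because it is false. We show that it fails for $d=2$, whatever function of $d$ replaces $11d$. Sections~\ref{sec:span}, \ref{sec:embed} and \ref{sec:comp}--\ref{sec:app} treat (B), (C) and (A) respectively, and can be read independently.

\section{Preliminaries}

A \emph{concept class} $\C$ is a family of subsets, called \emph{concepts}, of a finite domain $X$. We view concepts as vertices of the binary cube $\{0,1\}^X$. The \emph{projection} of $\C$ to $Y\subseteq X$ is the class $\C|_Y=\{v\cap Y: v\in\C\}$ on $Y$. An \emph{$S$-cube} is a family $\{a\cup I: I\subseteq S\}$ with $a\cap S=\emptyset$; it has \emph{colours} $S$ and \emph{anchor} $a$.

\begin{definition}
A class $\C$ \emph{shatters} $S$ if $\C|_S$ contains every subset of $S$. Write $\sh(\C)$ for the family of shattered sets, and $\cub(\C)\subseteq\sh(\C)$ for the family of sets $S$ such that $\C$ contains an $S$-cube. The \emph{VC dimension} $\VC(\C)$ is the largest size of a shattered set. The class is \emph{extremal} if $\cub(\C)=\sh(\C)$.
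\end{definition}

We have $\sh(\C|_Y)=\{S\in\sh(\C):S\subseteq Y\}$, and an $S$-cube with $S\subseteq Y$ projects to an $S$-cube. So projections of extremal classes are extremal.

For $x\in X$, put $\C_x=\C|_{X\setminus\{x\}}$ and define the \emph{reduction} $\C^x=\{u\subseteq X\setminus\{x\}: u\in\C,\ u\cup\{x\}\in\C\}$. Then
\begin{equation}\label{eq:split}
|\C|=|\C_x|+|\C^x|.
\end{equation}
The next two lemmas are classical, and the earlier proofs of (A) use them as well. We include proofs for completeness.

\begin{lemma}[Sandwich Lemma, \citealp{Pajor85,BR95}]\label{lem:sandwich}
Every class satisfies $|\cub(\C)|\le|\C|\le|\sh(\C)|$. In particular $|\C|=|\sh(\C)|$ if $\C$ is extremal.
\end{lemma}

\begin{proof}
The case $X=\emptyset$ is clear. Let $x\in X$ and $S\subseteq X\setminus\{x\}$. If $\C_x$ shatters $S$ then so does $\C$, and if $\C^x$ shatters $S$ then $\C$ shatters $S\cup\{x\}$. If $\C$ contains an $S$-cube then so does $\C_x$, and if $\C$ contains an $(S\cup\{x\})$-cube then $\C^x$ contains an $S$-cube. Both inequalities follow from \eqref{eq:split} by induction.
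\end{proof}

Thus a class of VC dimension $k$ on $n$ points has at most $\Phi_k(n)=\sum_{i\le k}\binom ni$ concepts. It is \emph{$k$-maximum} if equality holds, in which case it shatters every set of size at most $k$.

\begin{lemma}[\citealp{Welzl87,FW95}]\label{lem:max}
Let $\M$ be $k$-maximum. If $k\ge1$ then each reduction $\M^x$ is $(k-1)$-maximum. For every $k$, the class $\M$ is extremal.
\end{lemma}

\begin{proof}
We have $\VC(\M^x)\le k-1$, while \eqref{eq:split} gives $|\M^x|\ge\Phi_k(n)-\Phi_k(n-1)=\Phi_{k-1}(n-1)$. This proves the first claim. So if $|S|\le k$, reducing along the points of $S$ in turn leaves a nonempty class, and each of its concepts anchors an $S$-cube of $\M$.
\end{proof}

A class is \emph{shortest-path closed} if it contains a shortest path of the binary cube between any two of its concepts. Extremal classes are shortest-path closed \citep{BCDK06}. We need this fact only to see that Theorem~\ref{thm:noembed} also applies to extremal superclasses.

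Two notions of unlabelled compression are in use. \citet{RR22} work with the first, and we establish both.

\begin{definition}[\citealp{KW07,LW86}]
A \emph{representation mapping of size $k$} for $\C$ is an injection $r$ from $\C$ to subsets of $X$ of size at most $k$ that is \emph{non-clashing}: distinct $v,w\in\C$ differ somewhere on $r(v)\cup r(w)$.

A \emph{reconstructor of size $k$} for $\C$ is a map $\rho$ from subsets of $X$ to subsets of $X$ such that, for all $v\in\C$ and $Y\subseteq X$, some $S\subseteq Y$ with $|S|\le k$ satisfies $\rho(S)\cap Y=v\cap Y$.

We say that $\C$ has an \emph{unlabelled compression scheme of size $k$} if it has both.
\end{definition}

Call a representation mapping \emph{exact} if its image is $\sh(\C)$. These are the mappings studied by \citet{CCMW22}.

\begin{lemma}[\citealp{KW07,CCMW22}]\label{lem:exact}
A class $\C$ with an exact representation mapping $r$ has an unlabelled compression scheme of size $\VC(\C)$.
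\end{lemma}

\begin{proof}
Fix $Y$. The concepts $w$ with $r(w)\subseteq Y$ have distinct projections to $Y$, by non-clashing. There are $|\sh(\C|_Y)|$ of them, so by Lemma~\ref{lem:sandwich} their projections exhaust $\C|_Y$. Hence any extension of $r^{-1}$ is a reconstructor.
\end{proof}

\section{Spanning sets in intersection-closed classes}\label{sec:span}

A class is \emph{intersection closed} if it contains $v\cap w$ whenever it contains $v$ and $w$. Such a class can be compressed with no embedding at all, using the minimal spanning sets of \citet{HSW90}. For the use of these sets to tell concepts apart, see also \citet{DFSZ14}.

\begin{theorem}\label{thm:ic}
Every intersection-closed class $\C$ of VC dimension $d$ has an unlabelled compression scheme of size $d$.
\end{theorem}

\begin{proof}
For a set $A$ contained in some concept, let $\cl{A}\in\C$ be the intersection of all concepts containing $A$. Choose a minimal $r(A)\subseteq A$ with $\cl{r(A)}=\cl{A}$. For each $I\subseteq r(A)$ we have $\cl{I}\cap r(A)=I$, since any further point of this intersection could be dropped from $r(A)$. So $r(A)$ is shattered, and $|r(A)|\le d$.

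On $\C$ the map $r$ is injective, as $\cl{r(v)}=v$. If $w\in\C$ agrees with $v$ on $r(v)$, then $r(v)\subseteq w$ and so $v\subseteq w$. By symmetry, concepts that agree on $r(v)\cup r(w)$ are equal. Finally $\cl{\cdot}$, extended arbitrarily, is a reconstructor: the set $S=r(v\cap Y)$ satisfies $v\cap Y\subseteq\cl{S}\subseteq v$.
\end{proof}

\begin{remark}\label{rem:peel}
Corollary~4.7 of \citet{RR22} adds in parentheses that its scheme is a corner peeling scheme. This describes the superclass in (C), which need not exist, and we do not claim it. Our scheme does have a peeling order in the following sense: if the concepts are removed in order of decreasing size, then $r(v)$ separates $v$ from all those that remain.
\end{remark}

\section{Embeddings into extremal intersection-closed classes}\label{sec:embed}

In this section we disprove (C). The argument of \citet{RR22} joins each pair $w\subset v$ of concepts by the path that deletes the points of $v\setminus w$ in a fixed order. Their Lemma~4.5 asserts that the resulting class is intersection closed. However, for $\C=\{\emptyset,\{1,2\},\{1,2,3,4\}\}$ and the natural order, the added concepts are
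\[
\{2,3,4\},\quad\{3,4\},\quad\{4\},\quad\{1,2,4\},\quad\{2\},
\]
and $\{2,3,4\}\cap\{1,2,4\}=\{2,4\}$ is absent. The slip is that the deleted points form an initial segment of $v\setminus w$, but not necessarily of $v$. The next result shows that no other construction can succeed.

\begin{theorem}\label{thm:noembed}
For every $k\ge1$ there is an intersection-closed class $\C_k$ with $\VC(\C_k)\le2$ such that every intersection-closed, shortest-path closed class $\E\supseteq\C_k$ has $\VC(\E)\ge k$. In particular $\C_{23}$ is a counterexample to \textup{(C)}.
\end{theorem}

The idea is that a shortest path from the whole domain $X$ to $\emptyset$ starts by deleting some point $x$. Intersecting with $X\setminus\{x\}$ then deletes $x$ from any concept, which gains one dimension. As $x$ is not known in advance, we attach a copy of the previous class to every point. The copies overlap too little to raise the VC dimension.

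Let $X_1$ be a single point and $\C_1=\{\emptyset,X_1\}$. Given $\C_k$ on $X_k$, put $m=|X_k|+1$ and $X_{k+1}=\mathbb{Z}_m^m$, with the $m$ entries of a point indexed by $\mathbb{Z}_m$. A \emph{line in direction $j$} is a set of $m$ points obtained by fixing every entry except the $j$th. The \emph{root} $p_\ell$ of such a line $\ell$ is its unique point whose entries sum to $j$. (This is the familiar device from hat-guessing puzzles.) Every point $x$ is a root, namely of the line through $x$ in direction $\sum_i x_i$. For each line $\ell$, place a copy $\C_\ell$ of $\C_k$ on $\ell\setminus\{p_\ell\}$, and set
\[
\C_{k+1}=\{\emptyset,X_{k+1}\}\ \cup\ \bigl\{\{x\}:x\in X_{k+1}\bigr\}\ \cup\ \bigl\{u\cup\{p_\ell\}:\ell\text{ a line},\ u\in\C_\ell\bigr\}.
\]
Classes carried by the lines of an incidence structure appear in \citet[Example~3.6]{CCMW22}, and \citet{HS26} use recursion along such structures to prove lower bounds for teaching.

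\begin{lemma}\label{lem:vc2}
Each $\C_k$ is intersection closed and has VC dimension at most $2$.
\end{lemma}

\begin{proof}
This is clear for $\C_1$; assume it for $\C_k$. Two concepts from the same line intersect in a concept from that line, and concepts from different lines share at most one point. So $\C_{k+1}$ is intersection closed.

Suppose that $\C_{k+1}$ shatters a set $S$ of three points. For $y\in S$, choose a concept $v_y$ with $v_y\cap S=S\setminus\{y\}$. It has at least two points and is not $X_{k+1}$, so it comes from a line. Hence any two points of $S$ differ in exactly one entry. This is the same entry for all three pairs, since changing two different entries in turn produces a difference in two entries. So $S$ lies on a line $\ell$. As two points lie on at most one line, all three $v_y$ come from $\ell$.

Now $p_\ell\in v_y$ and $y\notin v_y$ for each $y\in S$, so $p_\ell\notin S$. Therefore $\C_\ell|_S$ contains the three sets $S\setminus\{y\}$. It also contains $S$, because $\C_\ell$ contains its whole domain. Being intersection closed, $\C_\ell$ then shatters $S$, contradicting $\VC(\C_k)\le2$.
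\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noembed}]
We prove the lower bound by induction, the case $k=1$ being clear. Let $\E\supseteq\C_{k+1}$ be an intersection-closed, shortest-path closed class on $X=X_{k+1}$. The first step of a shortest path from $X$ to $\emptyset$ gives a point $x$ with $X\setminus\{x\}\in\E$. Let $\ell$ be the line with root $x$, and put
\[
\E'=\{u\subseteq\ell\setminus\{x\}: u\cup\{x\}\in\E\}.
\]
This is a copy of the part of $\E$ lying in a subcube. A subcube contains all intersections of its vertices and all shortest paths between them, so $\E'$ is intersection closed and shortest-path closed. Since $\E'\supseteq\C_\ell$, it shatters a set $S$ of size $k$. For each $u\in\E'$, the class $\E$ contains both $u\cup\{x\}$ and $(u\cup\{x\})\cap(X\setminus\{x\})=u$. Hence $\E$ shatters $S\cup\{x\}$.
\end{proof}

\begin{remark}
Enlarging the domain does not help, since both closure properties survive projection. Nor does moving the origin. Let $\C$ be the union of $k$ copies of $\C_k$ on disjoint domains, which is again intersection closed with $\VC(\C)\le 2$. Suppose that $\E\supseteq\C$ is shortest-path closed and that its translate $\{v\mathbin{\triangle}o:v\in\E\}$ by some vertex $o$ is intersection closed. As $\C$ contains $\emptyset$ and all singletons, the translate contains $o$ and every $o\setminus\{y\}$. So it shatters $o$, and $\E$ does too. If $|o|<k$ then $o$ misses the domain of some copy, and Theorem~\ref{thm:noembed} applies to the projection of $\E$ there. Either way $\VC(\E)\ge k$.
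\end{remark}

\section{Unlabelled compression of extremal classes by parity}\label{sec:comp}

Let $\D\subseteq\C$ be extremal classes and write $\Ss=\sh(\C)\setminus\sh(\D)$. Throughout this section we assume that $\Ss$ is an \emph{antichain}, meaning that none of its members contains another.

\begin{theorem}\label{thm:extend}
Every exact representation mapping of $\D$ extends to an exact representation mapping of $\C$.
\end{theorem}

\subsection{High-level strategy}

For each $S\in\Ss$, choose an $S$-cube $Q_S\subseteq\C$. Since $\D$ does not shatter $S$, we can choose a vertex
\begin{equation}\label{eq:choice}
v_S\in Q_S\qquad\text{with}\qquad v_S\cap S\notin\D|_S.
\end{equation}
These are the sources of \citet{CCMW22} and the special vertices of \citet{RR22}. As they do, we will represent $v_S$ by $S$.

To see that each concept of $\C\setminus\D$ is represented once, we count intersections modulo $2$, in the manner of the Oddtown theorem \citep{Berlekamp69}. We then reverse a product of incidence matrices, a step familiar from symmetric designs \citep{Ryser50}. Non-clashing will be the same statement applied to a projection.

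\subsection{Detailed construction}

\begin{lemma}\label{lem:parity}
For any choices as in \eqref{eq:choice}, the map $S\mapsto v_S$ is a bijection from $\Ss$ to $\C\setminus\D$.
\end{lemma}

\begin{proof}
Let $P_S$ be the set of concepts of $\C$ that agree with $v_S$ on $S$. Then $P_S\subseteq\C\setminus\D$ and $P_S\cap Q_S=\{v_S\}$. For $T\ne S$ in $\Ss$ there is a coordinate in $T\setminus S$, and flipping it pairs off the vertices of $P_S\cap Q_T$. Thus $|P_S\cap Q_T|$ is odd exactly when $S=T$.

In other words $PQ^{\top}=I$ over $\mathbb{F}_2$, where $P$ and $Q$ are the matrices whose rows are the indicator vectors of the $P_S$ and the $Q_S$ on $\C\setminus\D$. These matrices are square, since $|\Ss|=|\C\setminus\D|$ by Lemma~\ref{lem:sandwich}. So $Q^{\top}P=I$ as well. The diagonal entry of $Q^{\top}P$ at $u\in\C\setminus\D$ counts, modulo $2$, the sets $S$ with $u\in P_S\cap Q_S$, that is, with $u=v_S$. Hence $S\mapsto v_S$ is onto, and therefore bijective.
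\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extend}]
Extend the given mapping $r$ by $r(v_S)=S$. By Lemma~\ref{lem:parity} this defines a bijection from $\C$ to $\sh(\C)$. By \eqref{eq:choice}, $v_S$ differs on $S$ from every concept of $\D$. It remains to show that, for distinct $S,T\in\Ss$, the vertices $v_S$ and $v_T$ differ on $Y=S\cup T$.

The classes $\D|_Y\subseteq\C|_Y$ are extremal, and $\sh(\C|_Y)\setminus\sh(\D|_Y)$ is the antichain $\{R\in\Ss:R\subseteq Y\}$. The cubes $Q_R|_Y$ and the vertices $v_R\cap Y$ satisfy \eqref{eq:choice} for this pair. So Lemma~\ref{lem:parity} gives $v_S\cap Y\ne v_T\cap Y$.
\end{proof}

\begin{remark}
Lemma~5.1 of \citet{RR22} shows that distinct cubes $Q_S$ have distinct complementary cubes, whereas their Corollary~5.2 uses that they have distinct special vertices. Lemma~\ref{lem:parity} supplies this step.
\end{remark}

\section{Applications}\label{sec:app}

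We now deduce (A). The proof includes the theorem of \citet{CCMW22} on maximum classes, for which we use the recursion on reductions that goes back to \citet{KW07}.

\begin{theorem}\label{thm:main}
Let $\C$ be an extremal class of VC dimension $d$ that contains a $(d-1)$-maximum class $\D$. Then $\C$ has an exact representation mapping, and hence an unlabelled compression scheme of size $d$.
\end{theorem}

\begin{proof}
All members of $\sh(\C)\setminus\sh(\D)$ have size $d$, so they form an antichain. By Theorem~\ref{thm:extend} and Lemma~\ref{lem:exact}, it is enough to give every $k$-maximum class $\M$ an exact representation mapping.

If $k=0$, represent the single concept by $\emptyset$. If $k\ge1$, fix a point $x$. By Lemma~\ref{lem:max} and induction, $\M^x$ is $(k-1)$-maximum and extremal, and has an exact representation mapping $r$. Consider its product with an edge,
\[
\N=\{u,\ u\cup\{x\}:u\in\M^x\}\subseteq\M.
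\]
A set $S$ lies in $\sh(\N)$, or in $\cub(\N)$, exactly when $|S\setminus\{x\}|\le k-1$. So $\N$ is extremal, and
\[
v\mapsto r(v\setminus\{x\})\cup(v\cap\{x\})
\]
is a bijection from $\N$ to $\sh(\N)$. It is non-clashing: two concepts that differ away from $x$ are separated by $r$, and two that differ only at $x$ are separated by $x$. All members of $\sh(\M)\setminus\sh(\N)$ have size $k$, so Theorem~\ref{thm:extend} extends this mapping to $\M$.
\end{proof}

The general criterion of \citet{RR22} follows too. A pair $\D\subseteq\C$ of extremal classes satisfies their \emph{cubical colour condition} if each non-maximal cube of $\C$ has the same colours as some cube of $\D$.

\begin{corollary}\label{cor:ccc}
Let $\E_0\subseteq\E_1\subseteq\dots\subseteq\E_t=\C$ be extremal classes such that each consecutive pair satisfies the cubical colour condition. If $\E_0$ has an exact representation mapping, then $\C$ has an unlabelled compression scheme of size $\VC(\C)$.
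\end{corollary}

\begin{proof}
Let $S\subsetneq T\in\sh(\E_i)$. A $T$-cube of $\E_i$ contains a non-maximal $S$-cube, so $S\in\sh(\E_{i-1})$. Hence $\sh(\E_i)\setminus\sh(\E_{i-1})$ is an antichain. Apply Theorem~\ref{thm:extend} to each pair in turn, and then Lemma~\ref{lem:exact}.
\end{proof}

\begin{remark}
\citet{RR22} start their chains at a class with $\VC(\E_0)\le2$. Every extremal class of VC dimension at most $2$ has an exact representation mapping \citep{MR14,CCMW22}, so Corollary~\ref{cor:ccc} covers their formulation. This fact is not used in Theorem~\ref{thm:main}.
\end{remark}

\section{Conclusion}

Both compression bounds of \citet{RR22} have short proofs. The bound for extremal classes, together with the cubical colour criterion and the theorem of \citet{CCMW22} on maximum classes, reduces to one parity count. The bound for intersection-closed classes holds with $d$ in place of $11d$, by the argument of \citet{HSW90}, although the embedding theorem from which it was derived is false. Our counterexample relies on the superclass being intersection closed. We leave open whether every intersection-closed class of VC dimension $d$ lies in some extremal class of VC dimension $O(d)$, with or without a corner peeling.

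\end{document}
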